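\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pwp}{\mathcal{P}^{\mathrm{wp}}}
\newcommand{\Pwop}{\mathcal{P}^{\mathrm{wop}}}
\newcommand{\Awp}{\mathcal{A}^{\mathrm{wp}}}
\newcommand{\Awop}{\mathcal{A}^{\mathrm{wop}}}

\begin{document}
\title{The Price of Computing Preemption for\\ Age of Information in MEC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing (MEC), a status update is transmitted and then computed. The edge server can queue arrivals first-come-first-served, or let every arrival preempt the current computation. Zhu and Gong observed that preemption can be worse even when the source is optimally controlled. We determine how much worse it can be. The \emph{price of preemption} is the worst-case ratio between the optimal weighted ages of the two systems. We assume generate-at-will sources, instant feedback, transmissions that cannot be recalled, and independent transmission and computation times with arbitrary finite-mean distributions. For one source and a unit buffer, the price for peak Age of Information (PAoI) lies between $9/8$ and $8/7$, and equals $8/7$ if the preemptive system uses a fixed threshold. For arbitrarily many sources on a shared channel, it equals $1+1/\sqrt2$ with identical distributions and a unit buffer. With an unlimited buffer it equals $2$, for both PAoI and time-average AoI. For dedicated channels and an unlimited buffer, the PAoI price equals $e$ when mean computation times are equal. When they may differ by a factor $R\to\infty$, the price is $(1+o(1))\ln R/(2\ln\ln R)$ for PAoI, but $(1+o(1))R/\ln R$ for time-average AoI.
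\end{abstract}

\section{Introduction}
Many monitoring applications send raw measurements to an edge server, which must process them before they can be used. Freshness is then measured by the Age of Information (AoI), the age of the newest processed measurement~\cite{kaul}, or by the peak AoI (PAoI), the value of this age just before a delivery~\cite{costa}. To keep either small, transmission and computation should overlap. Both take random times, so some updates will reach a busy server.

There are two standard responses. A non-preemptive server queues the new update. A preemptive server abandons its current work and starts on the new one. Zhu and Gong~\cite{zg1} asked which is better when the source is optimized separately for each. They characterized the PAoI-optimal policies and found numerically that preemption can lose, even with exponential times. This leaves the size of the loss open. It could be a small effect that a well-informed source can nearly remove, or it could be arbitrarily large.

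We show that the answer depends on the architecture. With a single channel, the loss is bounded by small universal constants. With one channel per source, the controller cannot choose when the packets in flight will land, and short tasks can destroy long ones. The loss then grows with the spread of the mean computation times. It grows almost linearly for time-average AoI and less than logarithmically for PAoI.

\subsection{Related Work}
For exogenous arrivals and exponential service, preempting in favor of the freshest packet is age-optimal~\cite{bedewy}. For gamma service, preemption can hurt~\cite{gamma}. Multi-source preemptive queues with Poisson arrivals were analyzed in~\cite{yates,najm}. By the formula of Najm and Telatar~\cite{najm}, a source with rate $\lambda_i$ out of a total $\lambda$ has average AoI $1/(\lambda_i\E[e^{-\lambda C}])$, where $C$ is the service time. Deterministic service is the worst case for such queues~\cite{talak}. Source-aware preemption, source-agnostic preemption and blocking are compared numerically in~\cite{moltafet}. These works take the form of the arrival process as given.

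For generate-at-will sources, optimal sampling over one hop was found in~\cite{sun}, and joint sampling and preemption over one hop is studied in~\cite{li}. Saurav and Vaze~\cite{saurav} give competitive ratios for non-preemptive multi-source scheduling. Where these works allow preemption, it is an option that the controller may decline. In an MEC system it is triggered by a packet that was sent earlier.

The closest works are~\cite{zg1} and its multi-source sequel~\cite{zg2}, whose models we use in Section~\ref{sec:shared}. They derive the structure of the optimal policy for each server, but give no distribution-free comparison of the two optima. Multi-user systems and time-average AoI are named as future work in~\cite{zg1}.

Two of our tools are classical. The product in Lemma~\ref{lem:cycles} and the throughput $1/e$ come from random access~\cite{massey}. Negative association for balls in bins is from~\cite{dubhashi}.

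\subsection{Main Results}
We compare the two servers under optimal causal control, and take the worst case over distributions and weights. The model is given in Section~\ref{sec:model}.
\begin{itemize}
\item In the single-source, unit-buffer model of~\cite{zg1}, a preemptive server with a fixed threshold achieves a PAoI within a factor $8/7$ of the non-preemptive optimum. This is sharp for fixed thresholds, and no policy can guarantee a factor below $9/8$ (Theorem~\ref{thm:single}).
\item In the multi-source, unit-buffer model of~\cite{zg2}, with identical distributions, the worst PAoI ratio is exactly $1+1/\sqrt2$. On a shared channel with an unlimited buffer, it is exactly $2$ for both metrics (Theorem~\ref{thm:shared}).
\item With dedicated channels and an unlimited buffer, the worst PAoI ratio is exactly $e$ for equal mean computation times. If these means may differ by a factor $R\to\infty$, it is asymptotic to $\ln R/(2\ln\ln R)$ (Theorem~\ref{thm:peak}).
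\item In the same systems, the worst ratio for time-average AoI is asymptotic to $R/\ln R$ (Theorem~\ref{thm:avg}).
\end{itemize}

Sections~\ref{sec:shared} and~\ref{sec:ded} treat shared and dedicated channels. Section~\ref{sec:num} gives exact numerical examples, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $N$ sources and one edge server. Source $i$ has i.i.d.\ transmission times and i.i.d.\ computation times, with finite means $t_i$ and $m_i$. All these times are positive and mutually independent, and their distributions may have atoms. A controller decides when each source generates and submits a packet. It knows the distributions, sees all arrivals and completions instantly, and may randomize. A transmission cannot be recalled.

On a \emph{shared channel}, at most one packet is in transmission at any time. On \emph{dedicated channels}, at most one packet per source is in transmission. We consider two servers.
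\begin{enumerate}
\item \emph{Without preemption} (wop). All packets are computed in order of arrival. The buffer is unlimited unless stated otherwise. In the \emph{unit-buffer} model of~\cite{zg1,zg2}, the channel is shared and a packet may be submitted only when none is waiting.
\item \emph{With preemption} (wp). Every arrival, from any source, enters service and discards the packet being computed. A packet that completes at the instant of an arrival is delivered.
\end{enumerate}

\subsection{Problem Formulation}
The system starts empty. Let $S_{i,k}$ and $D_{i,k}$ be the generation and delivery times of the $k$-th delivered packet of source $i$, with $S_{i,0}=D_{i,0}=0$. The age is $\Delta_i(s)=s-S_{i,k}$ for $s\in[D_{i,k},D_{i,k+1})$. Define
\begin{equation}
\bar P_i=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K(D_{i,k}-S_{i,k-1}),\qquad
\bar A_i=\limsup_{s\to\infty}\frac1s\int_0^s\Delta_i(r)\,dr .
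\end{equation}
Both are infinite if only finitely many packets are delivered. The average PAoI is $P_i=\E[\bar P_i]$, and the time-average AoI is $A_i=\E[\bar A_i]$. For positive weights $w_i$ and $\omega\in\{\mathrm{wp},\mathrm{wop}\}$, let
\[
\mathcal P^\omega=\inf\sum_i w_iP_i,\qquad \mathcal A^\omega=\inf\sum_i w_iA_i,
\]
where the infima are over all causal policies for server $\omega$. For $N=1$ we take $w_1=1$.

\begin{definition}[Price of Preemption]
The PAoI price of a class of systems is the supremum of $\Pwp/\Pwop$ over the class and over all weights. The AoI price is the corresponding supremum of $\Awp/\Awop$, over systems with $\Awop<\infty$.
\end{definition}

Let $M_i(s)$ count the deliveries of source $i$ up to time $s$, and let $f_i=\liminf_{s\to\infty}M_i(s)/s$. Statements about sample paths are meant almost surely.

\begin{lemma}\label{lem:basic}
Every policy satisfies $\bar P_i\ge1/f_i$ and $\bar A_i\ge1/(2f_i)$. In the non-preemptive system, with $u_i=\E[1/f_i]$,
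\begin{equation}\label{eq:basic}
P_i\ge u_i+t_i+m_i,\qquad u_i\ge t_i,\qquad \sum_i\frac{m_i}{u_i}\le1,
\end{equation}
and the transmission and computation times of source $i$ have second moments at most $4A_i^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\section{The Shared Channel Case}\label{sec:shared}
\subsection{Relating Waiting to Preemption}
In this subsection all sources have the same distributions. Let $T$ and $C$ be independent transmission and computation times, with means $t$ and $m$. A \emph{fixed threshold} policy~\cite{zg1} with parameter $\theta\in[0,\infty]$ submits the next packet $\min\{\theta,C\}$ time units after the current one starts computing. Put
\begin{gather*}
a(\theta)=t+\E[\min\{\theta,C\}],\qquad p(\theta)=\Pr(C\le\theta+T),\qquad v(\theta)=\E[(C-\theta-T)^+],\\
\tau=\inf_\theta\frac{a(\theta)}{p(\theta)},\qquad z=\E[\max\{T,C\}],\qquad \kappa=1+\frac1{\sqrt2}.
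\end{gather*}
Note that $t\le\tau\le t+m$. Parts (a) and (b) of the next lemma are from~\cite{zg1,zg2}. We include their proofs because our examples have atoms.

\begin{lemma}\label{lem:formulas}
(a) For one source and a unit buffer, $\Pwop=t+m+\inf_\theta\{a(\theta)+2v(\theta)\}$.

(b) In the preemptive system, use a fixed threshold with $p(\theta)>0$, and choose the source of each packet independently with probabilities $\varphi_i$. Then
\[
P_i=\frac{a(\theta)}{\varphi_i\,p(\theta)}+t+\E[C\mid C\le\theta+T]\le\frac{a(\theta)}{\varphi_i\,p(\theta)}+t+m .
\]

(c) Every preemptive policy has $\sum_if_i\le1/\tau$. Every non-preemptive unit-buffer policy has $\sum_if_i\le1/z$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:formulas}.\end{proof}

Thus $\tau$ is the least time per delivery under preemption. A large $\tau$ forces long waits in the non-preemptive system, as the following lemma shows.

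\begin{lemma}\label{lem:key}
For every $\theta$,
\begin{equation}\label{eq:key}
v(\theta)\ge\frac{[(\tau-a(\theta))^+]^2}{2\tau}.
\end{equation}
Consequently $a(\theta)+2v(\theta)\ge3\tau/4$ and $\tau\le\kappa z$.
\end{lemma}
\begin{proof}
We have $p(\theta+x)\le a(\theta+x)/\tau\le(a(\theta)+x)/\tau$. Substituting into $v(\theta)=\int_0^\infty(1-p(\theta+x))\,dx$ gives~\eqref{eq:key}. The minimum of $a+[(\tau-a)^+]^2/\tau$ over $a$ is $3\tau/4$.

Next, $z=t+v(0)\ge(\tau^2+t^2)/(2\tau)$, and also $z\ge m\ge\tau-t$. Use the first bound if $t\ge(\sqrt2-1)\tau$ and the second otherwise. In both cases $z\ge(2-\sqrt2)\tau=\tau/\kappa$.
\end{proof}

\subsection{The Price for a Single Source}
Let $\Pwp_{\mathrm f}$ be the infimum of the average PAoI over fixed threshold policies in the preemptive system.

\begin{theorem}\label{thm:single}
For one source, a unit buffer and any distributions,
\[
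\Pwp\le\Pwp_{\mathrm f}\le\tfrac87\,\Pwop .
\]
There are distributions with $\Pwp_{\mathrm f}=\frac87\Pwop$, and distributions with $\Pwp=\frac98\Pwop$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

The loss observed in~\cite{zg1} therefore never exceeds $14.3\%$. It can reach $12.5\%$ even when the threshold adapts to the whole history.

\subsection{The Price for Multiple Sources}
\begin{theorem}\label{thm:shared}
Consider shared-channel systems with any number of sources.

(a) With identical distributions and a unit buffer, the PAoI price is exactly $1+1/\sqrt2$.

(b) With arbitrary distributions and an unlimited buffer, the PAoI price and the AoI price are both exactly $2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:shared}.\end{proof}

With many sources, age is governed by throughput. The constants in Theorem~\ref{thm:shared} are the largest factors by which queueing can increase it.

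\section{The Dedicated Channel Case}\label{sec:ded}
Let $\rho_P(R)$ and $\rho_A(R)$ be the PAoI and AoI prices of dedicated-channel systems with any number of sources and $\max_im_i/\min_im_i\le R$.

Our preemptive policies wait until a computation ends, \emph{or would have ended} had it not been preempted. This can be done causally. If a packet is preempted after $x$ units of service, the controller draws its computation time from the conditional distribution given that it exceeds $x$. This does not change the joint law of the times and the observations.

\subsection{Independent Cycle Policies}
Fix a group $\mathcal S$ of sources and numbers $\ell_i>t_i+m_i$. In an \emph{independent cycle} policy, each source $i\in\mathcal S$ repeats three steps. It idles for an exponential time of mean $\ell_i-t_i-m_i$, transmits a packet, and waits for that packet's full computation time.

\begin{lemma}\label{lem:cycles}
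Partition the sources into groups $\mathcal S$ with positive time shares $\alpha_{\mathcal S}$ summing to one. For $i\in\mathcal S$, let
\[
r_i=\frac1{\ell_i}\prod_{j\in\mathcal S\setminus\{i\}}\Big(1-\frac{m_i}{\ell_j}\Big)^+ .
\]
For every $\eta>0$, some preemptive policy gives every source $i$ an average PAoI of at most $(1+\eta)\big(1/(\alpha_{\mathcal S}r_i)+t_i+m_i\big)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cycles}.\end{proof}

\subsection{Exponential Transmission and Deterministic Computation}
Our lower bounds use systems of the following form. Class $c$ has $n_c$ sources, each with constant computation time $m_c$ and exponential transmission times of mean $L_c$. We write $L_i$ for the mean of source $i$. Let $I_i(s)$ indicate that source $i$ is transmitting, and let $\Lambda(s)=\sum_iI_i(s)/L_i$.

\begin{lemma}\label{lem:fcfs}
Let $1\le G_c\le n_c$ be integers, put $\lambda_c=G_c/L_c$, and suppose $\sum_c\lambda_cm_c\le1-\eta$ with $\eta>0$. Under some non-preemptive policy, the means of $P_i$ and $A_i$ over each class $c$ are at most
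\[
\frac{n_c}{\lambda_c}+L_c+V\qquad\text{and}\qquad\frac{n_c}{2\lambda_c}+\frac32L_c+2V,
\]
where $V$ depends only on $\eta$ and $\max_cm_c$.
\end{lemma}

\begin{lemma}\label{lem:survive}
Fix any preemptive policy and $H\ge\max_cm_c$. Let $Y_{i,b}$ count the packets of source $i$ that reach the server in $(bH,(b+1)H]$ and are later delivered. If $\zeta_b\in[0,1]$ is known at time $bH$, then as $B\to\infty$,
\[
\sum_{b<B}\zeta_bY_{i,b}\le\sum_{b<B}\zeta_b\int_{bH}^{(b+1)H}\frac{I_i(s)}{L_i}\,e^{-m_i(\Lambda(s)-1/L_i)}\,ds+o(B).
\]
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:fcfs} and~\ref{lem:survive}]See Appendix~\ref{app:exp}.\end{proof}

\subsection{The Price for Peak AoI}
\begin{theorem}\label{thm:peak}
(a) $\rho_P(1)=e$, and $\rho_A(1)\ge e$.

(b) As $R\to\infty$, $\displaystyle\rho_P(R)=(1+o(1))\frac{\ln R}{2\ln\ln R}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:peak}.\end{proof}

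Part (a) says that the factor $e$ familiar from Poisson arrivals holds for all distributions with equal mean computation times, and that feedback cannot improve it in the worst case. The price in part (b) grows slowly because tasks of different sizes can take turns. A long silence creates only one large peak, so PAoI does not mind long turns.

\subsection{The Price for Time-Average AoI}
Time-average AoI does penalize long silences, and the answer changes completely.

\begin{theorem}\label{thm:avg}
As $R\to\infty$, $\displaystyle\rho_A(R)=(1+o(1))\frac{R}{\ln R}$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:avglow} and~\ref{app:avgup}.\end{proof}

In the worst case, many short tasks use slow channels and one long task uses a fast channel. The short traffic cannot be switched off quickly enough to let the long task through. It must instead be throttled to about $(\ln R)/R$ of the server's capacity. The upper bound shows that no system is asymptotically worse.

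\section{Numerical Examples}\label{sec:num}
The values below are exact and do not rely on simulation. Take one source, a unit buffer and $T=\min\{U,4\}$, with $U$ uniform on $(0,8)$. By Appendix~\ref{app:single}, if $C=5$ then $\Pwop=14$ and $\Pwp_{\mathrm f}=16$. If $C=6$, then $\Pwop=16$ and $\Pwp=18$. In the second example, the preemptive system gains nothing from overlapping transmission and computation. With $20$ sources, the first example in Appendix~\ref{app:shared} already has a PAoI ratio above $1.55$.

No distribution-free bound holds in the opposite direction. Take $T=\varepsilon<1$, and let $C$ equal $\varepsilon$ or $1$ with equal probability. Lemma~\ref{lem:formulas} with $\theta=0$ gives $\Pwp\le4\varepsilon$, while $\Pwop\ge1/2$.

\section{Conclusions}\label{sec:con}
We bounded the loss from always preempting at an edge server when the sources are optimally controlled. For a single source, the PAoI loss is small and the possible gain is unbounded. On a shared channel, the loss is at most a factor of two. On dedicated channels with unequal tasks, it is unbounded, and the worst case for PAoI greatly understates the worst case for time-average AoI.

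Some constants remain open. The single-source PAoI price over all policies is only located in $[9/8,8/7]$. We have not determined the AoI price in the unit-buffer model, or the value of $\rho_A(1)$.

\appendix
\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Fix a source and drop its index. The first $K$ peaks sum to at least $D_K$, and $\limsup D_K/K=1/f$. The deliveries cut $[0,s]$ into at most $M(s)+1$ intervals, so Cauchy--Schwarz gives $\int_0^s\Delta\ge s^2/(2(M(s)+1))$. This proves the first two bounds.

The sum of the first $K$ peaks equals
\begin{equation}\label{eq:peaks}
S_K+\sum_{k\le K}(D_k-S_k).
\end{equation}
Without preemption every packet is delivered, so the strong law gives $\bar P\ge\limsup S_K/K+t+m$. If $\bar P<\infty$, then~\eqref{eq:peaks} is $O(K)$. Some $k\in[K,K+\sqrt K]$ then has $D_k-S_k=O(\sqrt K)$. Since $D_K\le D_k$, we get $\limsup S_K/K=1/f$, and the first inequality in~\eqref{eq:basic} follows.

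The capacities of the channel and the server give $f_it_i\le1$ and $\sum_if_im_i\le1$. The other two inequalities follow, using $1/u_i\le\E[f_i]$.

During a transmission, the age is at least the elapsed transmission time. Hence $\bar A\ge f\,\E[T^2]/2\ge\E[T^2]/(4\bar A)$ whenever $\bar A<\infty$. So $2\bar A\ge\E[T^2]^{1/2}$, and we take expectations. The same argument applies to computation times.

\subsection{Proof of Lemma~\ref{lem:formulas}}\label{app:formulas}
Number all submitted packets in order. Packet $k$ is submitted at $S_k$, has times $T_k$ and $C_k$, waits $W_k$, and starts computing at $B_k=S_k+T_k+W_k$. Let $\mathcal F_k$ be generated by the controller's randomness, $T_1,\dots,T_k$ and $C_1,\dots,C_{k-1}$.

In both systems $S_{k+1}\ge B_k$. From $B_k$ until the next completion or submission, the controller learns only that packet $k$ is unfinished. Hence there is an $\mathcal F_k$-measurable $\theta_k\in[0,\infty]$ such that $S_{k+1}=B_k+\theta_k$ if $\theta_k<C_k$, and $S_{k+1}\ge B_k+C_k$ otherwise. Thus
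\begin{equation}\label{eq:gap}
S_{k+1}-S_k\ge T_k+W_k+\min\{\theta_k,C_k\},
\end{equation}
with equality for fixed threshold policies. Without preemption, $W_{k+1}=(C_k-\theta_k-T_{k+1})^+$. With preemption, $W_k=0$, and packet $k$ is delivered exactly on the event $\Omega_k=\{C_k\le\theta_k+T_{k+1}\}$.

The variables $\min\{\theta_k,C_k\}$, $W_{k+1}$ and $\mathbf 1_{\Omega_k}$ are $\mathcal F_{k+1}$-measurable and at most $1+C_k$. By truncation and the martingale strong law, each may be replaced in a sum of $n$ terms by its mean given $\mathcal F_k$, with error $o(n)$.

(a) By~\eqref{eq:peaks} and~\eqref{eq:gap}, the first $K$ peaks sum to at least
\[
\sum_{k\le K-2}\big(2T_k+C_k+\min\{\theta_k,C_k\}+2W_{k+1}\big)=\sum_{k\le K-2}\big(t+m+a(\theta_k)+2v(\theta_k)\big)+o(K).
\]
A fixed threshold attains this bound up to $o(K)$.

(b) Source $i$ has delivery rate $\varphi_ip(\theta)/a(\theta)$, and $T_k$ is independent of $\Omega_k$. Now~\eqref{eq:peaks} gives the equality. The inequality holds because $\Pr(\Omega_k\mid C_k)$ is nonincreasing in $C_k$.

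(c) With preemption, $S_{n+1}\ge\sum_{k\le n}a(\theta_k)+o(n)\ge\tau\sum_{k\le n}\mathbf 1_{\Omega_k}+o(n)$, and $n=O(S_{n+1})$. Without preemption, $B_{k+1}-B_k\ge\max\{C_k,T_{k+1}\}$, and the strong law applies.

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}
Lemmas~\ref{lem:formulas} and~\ref{lem:key}, together with $\tau\le t+m$, give
\[
\frac{\Pwp_{\mathrm f}}{\Pwop}\le\frac{t+m+\tau}{t+m+3\tau/4}\le\frac87 .
\]
Let $T=\min\{U,4\}$ with $U$ uniform on $(0,8)$, so that $t=3$. Let $C=m\in\{5,6\}$, and write $x=(m-\theta)^+$. Then $a(\theta)=3+m-x$ and $p(\theta)=\Pr(T\ge x)\le1-x/8$. The function $a+2v=3+m-x+2\E[(x-T)^+]$ is smallest at the median $x=4$. Hence $\Pwop=2m+4$.

For $m=5$ we have $a/p\ge8$, with equality at $x=0$. So $\Pwp_{\mathrm f}=16$ and $\Pwop=14$.

For $m=6$ we have $\Pwop=16$, and $\theta=\infty$ gives $\Pwp\le18$. Take any preemptive policy, and let packet $n$ be the $K$-th one delivered. By~\eqref{eq:peaks} and~\eqref{eq:gap}, the sum $\Sigma_K$ of the first $K$ peaks satisfies
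\[
\Sigma_K-18K\ge\sum_{k\le n}\big(T_k+\min\{\theta_k,6\}-(12-T_k)\mathbf 1_{\Omega_k}\big)-10 .
\]
The summands are bounded. With $x=(6-\theta_k)^+$, the mean of the $k$-th one given $\mathcal F_k$ is at least
\[
T_k+6-x-(12-T_k)(1-x/8)=2T_k-6+x(4-T_k)/8\ge2T_k-6 .
\]
Since $t=3$, we get $\Sigma_K\ge18K-o(n)$. Also $n=O(S_n)=O(\Sigma_K)$. Therefore $\bar P\ge18$ and $\Pwp=18$.

\subsection{Proof of Theorem~\ref{thm:shared}}\label{app:shared}
\emph{Upper bound in (a).} Take a non-preemptive policy of finite cost. Lemma~\ref{lem:formulas}(c) gives $\sum_j1/u_j\le1/z$. If $\varphi_i$ is proportional to $1/u_i$, then $\varphi_i\ge z/u_i$. By Lemmas~\ref{lem:formulas}(b), \ref{lem:key} and~\ref{lem:basic}, the preemptive system can give every source an average PAoI arbitrarily close to, or below, $\tau u_i/z+t+m\le\kappa P_i$.

\emph{Upper bound in (b).} Suppose a non-preemptive policy submits packet $k$ at $S_k$ and delivers it at $D_k$. In the preemptive system, submit a packet of the same source at $S'_k=\max\{2S_k,D'_{k-1}\}$, and couple the two systems by using the same $T_k$ and $C_k$. This is causal: $S_k$ and its source are determined by the controller's randomness and the times of earlier packets, all known at $D'_{k-1}$. No packet is preempted, and
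\[
D'_k=\max_{j\le k}\Big\{2S_j+\sum_{l=j}^kT_l+\sum_{l=j}^kC_l\Big\}\le2D_k,
\]
because each sum is at most $D_k-S_j$. Since $S'_k\ge2S_k$, every peak at most doubles, and $\Delta'_i(2s)\le2\Delta_i(s)$.

\emph{Lower bounds.} Take $N$ identical sources with weights $1/N$. Lemmas~\ref{lem:basic} and~\ref{lem:formulas}(c) and convexity give $\Pwp\ge N\tau$ and $\Awp\ge N\tau/2$.

For (a), let $C=1$ and $T=\min\{U,1\}$, with $U$ uniform on $(0,\kappa)$. Then $t=\kappa-1$ and $p(\theta)=(t+\theta)/\kappa$ for $\theta\le1$, so $\tau=\kappa$. Without preemption, round robin with $\theta=0$ eventually submits one packet per time unit and delivers each two units later. So $\Pwop\le N+2$. Let $N\to\infty$.

For (b), fix $\varepsilon<1/3$ and let $C=1$. Let $T=\varepsilon$ with probability $1-\varepsilon$, and $T=(1-\varepsilon)^2/\varepsilon$ otherwise, so that $t=1-\varepsilon$. If $\theta<1-\varepsilon$ then $p(\theta)\le\varepsilon$, and otherwise $a(\theta)\ge2-2\varepsilon$. Hence $\tau\ge2-2\varepsilon$.

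Without preemption, use round robin, and submit packet $k$ as soon as the channel is free from time $k(1+\varepsilon)$ on. Then
\[
D_k-k(1+\varepsilon)=\max_{1\le j\le l\le k}\Big\{\sum_{r=j}^lT_r+(k-l+1)-(k-j)(1+\varepsilon)\Big\}.
\]
Letting $j$ range down to $-\infty$ bounds this by a stationary mixing sequence. Its mean $b$ does not depend on $N$, and is finite by Hoeffding's inequality and a union bound. Replacing each generation time by the earlier time $k(1+\varepsilon)$ gives $\Pwop\le N(1+\varepsilon)+b$ and $\Awop\le N(1+\varepsilon)/2+b$. Let $N\to\infty$ and then $\varepsilon\to0$.

\subsection{Proof of Lemma~\ref{lem:cycles}}\label{app:cycles}
First run one group alone. Its sources follow independent marked renewal processes with absolutely continuous cycle lengths. Each can be coupled with its stationary version, which is mixing. So the joint process is ergodic, and long-run averages equal stationary ones.

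A packet is delivered exactly when no other source has an arrival during its computation. Source $j$ has an arrival in a given interval of length $x$ with probability at most $x/\ell_j$. The delivery probability $\psi(x)$ of a packet of source $i$ with computation time $x$ is thus at least $\prod_{j\ne i}(1-x/\ell_j)^+$. This is a product of nonnegative, nonincreasing, convex functions, so it is convex. By Jensen's inequality, the delivery rate is at least $r_i$. Moreover, $\psi$ is nonincreasing and does not depend on the packet's transmission time. So delivered packets spend at most $t_i+m_i$ in the system on average.

Now operate in i.i.d.\ rounds. In each round, each group in turn runs for time $\alpha_{\mathcal S}H$ and then finishes its current cycles. By the elementary renewal theorem, finishing takes expected time $o(H)$. Consider the number of deliveries of a source in a round, and their total system time. Divided by $H$, both converge as $H\to\infty$ to $\alpha_{\mathcal S}$ times their stationary rates. They also converge in mean, being dominated by a renewal count and by the length of the round. The renewal-reward theorem and~\eqref{eq:peaks} give the claim for large $H$.

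\subsection{Proof of Lemmas~\ref{lem:fcfs} and~\ref{lem:survive}}\label{app:exp}
\emph{Lemma~\ref{lem:fcfs}.} Keep exactly $G_c$ sources of class $c$ transmitting, and keep the others in a list. When a packet reaches the server, append its source to the list and start the source at the head. The classes then produce independent Poisson arrivals with rates $\lambda_c$, so the server is a stable M/G/1 queue. By the Pollaczek--Khinchine formulas, the time spent at the server has root mean square at most some $V$ of the stated kind, in every class. The system is Markov regenerative, so its long-run averages exist.

The gap $Z$ between two generations of a source consists of one transmission time followed by $n_c-G_c$ further interarrival times of its class. Hence
\[
\E[Z]=\frac{n_c}{\lambda_c},\qquad \operatorname{Var}Z=L_c^2+\frac{n_c-G_c}{\lambda_c^2}\le L_c\,\E[Z]\le\E[Z]^2 .
\]
The PAoI bound follows from~\eqref{eq:peaks}. Each packet adds $Z^2/2+ZT+ZO$ to the area under the age curve, where $Z$ is the preceding gap, $T$ its transmission time and $O$ its time at the server. Here $T$ is independent of $Z$. By Cauchy--Schwarz, the class average of $ZO$ is at most $\sqrt2\,V\E[Z]$. Dividing by $\E[Z]$ gives the AoI bound.

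\emph{Lemma~\ref{lem:survive}.} Packets of source $i$ arrive with intensity $I_i/L_i$. At such an arrival, at time $s$, the other packets in flight have independent exponential residual times. None of them arrives within $m_i$ with probability $\exp(-m_i(\Lambda(s-)-1/L_i))$, and this is necessary for delivery. So $\zeta_b$ times the difference between $Y_{i,b}$ and the corresponding integral has nonpositive mean given the history at time $bH$. These terms have bounded second moments and are known at time $(b+2)H$. Apply the martingale strong law separately to even and odd $b$.

\subsection{Proof of Theorem~\ref{thm:peak}}\label{app:peak}
For the upper bounds, fix a non-preemptive policy with finite values $P_i$. Put $x_i=m_i/u_i$, so that $\sum_ix_i\le1$.

\emph{Upper bound in (a).} Write $m_i=m$. Use Lemma~\ref{lem:cycles} with a single group, and let $\ell_i$ decrease to $\ell_i^0=\max\{m/(1-e^{-x_i}),\,t_i+m\}$. Then $1-m/\ell_j\ge e^{-x_j}$, so the limiting bound for source $i$ is at most $\ell_i^0e^{1-x_i}+t_i+m$. If the first term attains the maximum, this equals
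\[
\frac{em}{e^{x_i}-1}+t_i+m\le eu_i+t_i+m\le eP_i .
\]
Otherwise it is at most $(1+e)(t_i+m)$. Since $u_i\ge\max\{t_i,m\}$, we have $P_i\ge\frac32(t_i+m)$, and again the bound is at most $eP_i$.

\emph{Lower bounds in (a).} Take one class of $N$ equally weighted sources, with $m=1$ and integer $L\ge2$. Lemma~\ref{lem:survive} gives $\sum_if_i\le\sup_\Lambda\Lambda e^{-\Lambda+1/L}=e^{1/L-1}$. With weights $1/N$, it follows that $\Pwp\ge Ne^{1-1/L}$ and $\Awp\ge Ne^{1-1/L}/2$. Compare with Lemma~\ref{lem:fcfs} for $G=L-1$. Letting $N\to\infty$ and then $L\to\infty$ shows that both prices are at least $e$.

\emph{Upper bound in (b).} Scale time so that $m_i\in[1,R]$, and put
\[
h=\ln R,\qquad\delta=(\ln h)^2/h,\qquad d=\lfloor\ln h-3\ln\ln h\rfloor .
\]
Place source $i$ in bin $\lfloor\ln m_i\rfloor$. Call a bin \emph{heavy} if its $x_i$ sum to more than $\delta$, and \emph{light} otherwise.

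Each of the at most $1/\delta$ heavy bins forms a group, with $\ell_i=6P_i$. Within it, $\sum_jm_i/\ell_j\le e/6<1/2$. So $r_i\ge1/(12P_i)$.

Split the bin indices into at most $h/d+1$ runs of $d$ consecutive values. The light bins of each run form a group, with $\ell_i=P_i/2+m_i$. By~\eqref{eq:basic}, $\ell_i>t_i+m_i$ and $u_i/2\le\ell_i\le(\frac12+\delta)P_i$. Within such a group,
\[
\sum_j\frac{m_i}{\ell_j}\le2\sum_jx_j\frac{m_i}{m_j}\le2\delta e^d\sum_{k\ge0}e^{-k}\le\frac4{\ln h}.
\]
So $r_i\ge(2-o(1))/P_i$.

Give $24$ units of time to each heavy group and one unit to each light group. The total is at most $h/d+1+24/\delta=(1+o(1))h/\ln h$. Lemma~\ref{lem:cycles} gives every source an average PAoI of at most $(\frac12+o(1))P_i\,h/\ln h$, uniformly over systems.

\emph{Lower bound in (b).} Let $J=\lfloor\ln R\rfloor$. Class $c=1,\dots,J$ has $m_c=e^c$, $L_c=L$ and $n_c=\lceil L/(2Je^c)\rceil$. Each of its sources has weight $1/(Jn_c)$. With $G_c=n_c$, the load tends to $1/2$ as $L\to\infty$, so Lemma~\ref{lem:fcfs} gives $\Pwop\le2L+O(1)$.

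Under any preemptive policy, the fraction of class $c$ that is transmitting is at most $\min\{1,2Je^c\Lambda(s)\}$. Let $\bar f_c$ be the class mean of $f_i$. By Lemma~\ref{lem:survive},
\[
L\sum_c\bar f_c\le e^{R/L}\sup_{\Lambda\ge0}\sum_c\min\{1,2Je^c\Lambda\}\exp(-e^c\Lambda)\le e^{R/L}(\ln J+4).
\]
To see the last step, split the sum in three. The terms with $e^c\Lambda<1/(2J)$ sum to at most $e/(e-1)$. At most $\ln(2J)+1$ terms have $1/(2J)\le e^c\Lambda\le1$. The rest sum to at most $\sum_{k\ge0}\exp(-e^k)<1/2$.

Lemma~\ref{lem:basic} and convexity now give $\Pwp\ge LJe^{-R/L}/(\ln J+4)$. Letting $L\to\infty$ yields $\rho_P(R)\ge J/(2\ln J+8)$.

\subsection{Proof of Theorem~\ref{thm:avg}: Lower Bound}\label{app:avglow}
Fix a rational $\eta\in(0,1/2)$, and let $\ln R\ge15/\eta$. Source $0$ has computation time $R$, mean transmission time $L_0$ and weight $\eta/(3L_0)$. There are also $n$ short sources, each with computation time $1$, mean transmission time $L$ and weight $2/n^2$. Transmission times are exponential. We choose $L_0$, then $L$, then $n$ sufficiently large, with $L$ and $\eta L$ integers.

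Apply Lemma~\ref{lem:fcfs} with $G=1$ for source $0$ and $G=(1-\eta)L$ for the short class. The load is at most $1-\eta/2$, we have $A_0\le3L_0$, and the short class has mean AoI at most $n/(2(1-2\eta))$. Hence
\begin{equation}\label{eq:wopcost}
\Awop\le\frac1{1-2\eta}+\eta .
\end{equation}

Fix any preemptive policy, and let $F$ be the sum of $f_i$ over the short sources. We claim that
\begin{equation}\label{eq:trade}
\bar A_0\ge\tfrac15L_0\,e^{RF}.
\end{equation}

Let $\Lambda_1(s)$ be the contribution of the short sources to $\Lambda(s)$, and let $y(s)=\min\{\Lambda_1(s),1\}$. The process $y$ decreases only when a short packet arrives while $\Lambda_1\le1$. Such arrivals have intensity at most $1$, and each lowers $y$ by $1/L$. Since $y$ is bounded, its total variation on $[0,s]$ is at most $2s/L+o(s)$.

Use blocks of length $H=L_0e^R$. Let $y_b=y(bH)$, and let $\beta_b$ be the variation of $y$ in block $b$. Write $\langle\cdot\rangle$ for the average over $b<B$, with $o(1)$ referring to $B\to\infty$. Then $\langle\beta_b\rangle\le2H/L+o(1)$. The integrands of the short sources in Lemma~\ref{lem:survive} sum to at most $\Lambda_1e^{-\Lambda_1+1/L}\le y$. Therefore
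\begin{equation}\label{eq:ybar}
\langle y_b\rangle\ge F-2H/L-o(1).
\end{equation}

The integrand of source $0$ is at most $e^{-Ry}/L_0$. Put $\nu_b=1+e^{R(1-y_b)}$. The integral over block $b$ is then at most $\nu_b-1+Re^R\beta_b$. Combine the inequality $1/x\ge2/\nu-x/\nu^2$ with Lemma~\ref{lem:survive} for $\zeta_b=\nu_b^{-2}$. This gives
\[
\Big\langle\frac1{Y_{0,b}+1}\Big\rangle\ge\Big\langle\frac1{\nu_b}\Big\rangle-\frac{2Re^RH}{L}-o(1).
\]
Source $0$ has exactly $Y_{0,b}$ deliveries in block $b$ shifted by $R$. So the area under its age curve there is at least $H^2/(2(Y_{0,b}+1))$. Using $1/\nu_b\ge\frac12e^{R(y_b-1)}$, Jensen's inequality and~\eqref{eq:ybar}, we obtain
\[
\bar A_0\ge\frac{L_0}4\,e^{R(F-2H/L)}-\frac{Re^RH^2}{L}.
\]
This proves~\eqref{eq:trade} once $L$ is large in terms of $R$ and $L_0$.

By Lemma~\ref{lem:basic} and~\eqref{eq:trade}, the weighted cost of a sample path is at least $1/F+\eta e^{RF}/15$. If $F\le(\ln R)/R$, the first term is at least $R/\ln R$. Otherwise the second is at least $\eta R/15\ge R/\ln R$. So $\Awp\ge R/\ln R$. Since $\eta$ in~\eqref{eq:wopcost} can be arbitrarily small, $\rho_A(R)\ge(1-o(1))R/\ln R$.

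\subsection{Proof of Theorem~\ref{thm:avg}: Upper Bound}\label{app:avgup}
Scale time so that $m_i\in[1,R]$, and fix a non-preemptive policy with finite ages $A_i$. By Lemma~\ref{lem:basic}, $\sum_im_i/(2A_i)\le1$, and in particular $A_i\ge m_i/2$. The transmission and computation times of source $i$ have root mean square at most $2A_i$. Fix $\varepsilon\in(0,1/4)$ and put
\[
h=\ln R,\qquad\sigma=\frac{(1+\varepsilon)^3}{1-\varepsilon}\cdot\frac Rh .
\]
We construct a preemptive policy that gives every source a time-average AoI of at most $(1+2\varepsilon+o(1))\sigma A_i$. This suffices, since $\varepsilon$ is arbitrary. All asymptotics are for $R\to\infty$ with $\varepsilon$ fixed, uniformly over systems and sources.

\textbf{Step 1: The policy.} Call source $i$ \emph{short} if $m_i\le\sqrt R$, and \emph{long} otherwise. Its frame length is
\[
\ell_i=2\sigma A_i\ \ \text{(short)},\qquad \ell_i=\sigma A_i/Q_i\ \ \text{(long)},\qquad\text{where }Q_i=h^5R^{(1-\varepsilon)m_i/R}.
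\]
The function $R^{(1-\varepsilon)m/R}/m$ is convex in $m$. Checking $m=\sqrt R$ and $m=R$ gives $Q_i/m_i\le h^5R^{-\varepsilon}$ for long sources and large $R$. It follows that
\begin{equation}\label{eq:frames}
\sum_i\frac1{\ell_i}\le\frac1\sigma,\qquad A_i=o(\ell_i),\qquad \ell_i\ge R^{1+\varepsilon/2}\ \text{ for long } i .
\end{equation}

Real time alternates between \emph{pauses} of length $4R$ and active periods of length $Rh^4$, with a uniform random phase. Each source has a clock. A short source's clock stops during pauses, and a long source's clock shows real time. The clock of source $i$ is divided into frames of length $\ell_i$, with an independent uniform phase.

Every frame has a \emph{candidate} packet, with its own independent times $T$ and $C$. Its generation time is $U$ clock units after the frame starts, where $U$ is independent and uniform on $(0,\varepsilon\ell_i)$. An \emph{attempt} begins at the start of a frame, submits that frame's candidate, and lasts
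\[
X=\ell_i\lceil(U+T+C)/\ell_i\rceil\le\ell_i+2(T+C)
\]
clock units. The inequality holds because $X>\ell_i$ implies $T+C\ge U$. The next attempt begins immediately afterwards. No clock runs faster than real time, so this is causal, and a source never preempts itself.

Given the pauses, the sources evolve independently. We start them in their stationary regime by letting the controller simulate negative times.

\textbf{Step 2: Certified attempts.} Fix a source $i$. If it is short, call an attempt \emph{eligible} when $C\le c_i:=R^{2/3}$. If it is long, call an attempt eligible when $C\le c_i:=(1+\varepsilon)m_i$ and the packet reaches the server between $R$ and $2R$ after the start of a pause. Given the pauses, the other sources and the earlier attempts, an attempt is eligible with probability at least
\begin{equation}\label{eq:elig}
p_i=1-R^{-1/6}\ \ \text{(short)},\qquad p_i=\varepsilon/(3h^4)\ \ \text{(long)}.
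\end{equation}
This follows from Markov's inequality for $C$. For long sources we also use that the range of $U$ is much longer than $Rh^4$.

The \emph{window} of an attempt is the real interval of length $C$ that starts when its packet reaches the server. The windows of source $i$ are disjoint. An eligible attempt is \emph{certified} if no candidate of another source, whether submitted or not, has its arrival time in the window. A certified packet generated after time $0$ is delivered.

\textbf{Step 3: The probability of an empty window.} Let $\mathcal G_0$ be generated by the pauses and the whole process of source $i$. Let $\mathcal G$ also include all frame phases. Given $\mathcal G$, the candidates of the other sources are independent. For an eligible window $I$, let $\mu_j$ be the expected number of candidates of source $j\ne i$ that arrive in $I$, given $\mathcal G$.

Given its phase, source $j$ generates candidates with intensity at most $1/(\varepsilon\ell_j)$. Averaged over its phase, the intensity is at most $1/\ell_j$. Hence the $\mu_j$ are independent given $\mathcal G_0$, and
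\begin{equation}\label{eq:mu}
\mu_j\le\frac{c_i}{\varepsilon\ell_j},\qquad\E[\mu_j\mid\mathcal G_0]\le\frac{c_i}{\ell_j}.
\end{equation}
By~\eqref{eq:frames}, $\mu_j=o(1)$ if $i$ is short or $j$ is long. Suppose $i$ is long and $j$ is short. Then $I$ lies inside a pause, at least $R$ after its start, and $j$ generates no candidates during that pause. So
\[
\mu_j\le\frac{c_i}{\varepsilon\ell_j}\cdot\frac{t_j}{R}\le\frac2{\varepsilon\sigma}=o(1),
\]
where $t_j/R$ bounds the probability that a transmission of source $j$ takes longer than $R$.

Let $q(I)$ be the probability, given $\mathcal G$, that no candidate of another source arrives in $I$. Then $q(I)\ge\prod_j(1-\mu_j)$. For small $\mu$ we have $(1-\mu)^{-1-\varepsilon}\le1+(1+\varepsilon)^2\mu$. With~\eqref{eq:frames} and~\eqref{eq:mu}, this gives
\begin{equation}\label{eq:Gamma}
\E\big[q(I)^{-1-\varepsilon}\mid\mathcal G_0\big]\le\Gamma_i:=\exp\big((1+\varepsilon)^2c_i/\sigma\big).
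\end{equation}
Here $\Gamma_i=O(1)$ for short sources, and $\Gamma_i=Q_i/h^5$ for long sources.

\textbf{Step 4: The number of attempts.} Consider the attempts that begin after time $0$, up to and including the first certified one. Let $K$ be their number, and let $K'$ be the number of eligible ones among them.

We use the following result~\cite{dubhashi}. If independent balls, with arbitrary and possibly different distributions, are thrown into disjoint bins, then the occupancy numbers are negatively associated. In particular, the probability that given bins are all occupied is at most the product of their individual probabilities of being occupied. This extends to countably many balls by taking limits.

Given $\mathcal G$, take the other sources' candidates as balls and the first $n$ eligible windows as bins. Let $q_1,\dots,q_n$ be their probabilities of being empty. Then
\[
\Pr(K'>n\mid\mathcal G)\le\prod_{k\le n}(1-q_k)\le e^{-\sum_kq_k}\le\Big(\sum_{k\le n}q_k\Big)^{-1-\varepsilon}\le n^{-2-\varepsilon}\sum_{k\le n}q_k^{-1-\varepsilon},
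\]
where the last step is Jensen's inequality. By~\eqref{eq:Gamma}, $\Pr(K'>n)\le\Gamma_in^{-1-\varepsilon}$. By~\eqref{eq:frames} and~\eqref{eq:mu}, we also have $\Pr(K'>n)\le\Pr(K'>1)\le c_i/\sigma$, which is $o(1)$ for short sources. Summing over $n$ gives $\E[K']=1+o(1)$ for short sources and $\E[K']=O(Q_i/h^5)$ for long ones.

The event $\{K\ge k\}$ is determined by the pauses, the other sources and the history of source $i$ before attempt $k$. So~\eqref{eq:elig} gives $\E[K']\ge p_i\E[K]$, and therefore
\begin{equation}\label{eq:EK}
\E[K]=1+o(1)\ \ \text{(short)},\qquad\E[K]=O(Q_i/h)\ \ \text{(long)}.
\end{equation}

\textbf{Step 5: The age.} The age computed from certified packets alone is a stationary process, and it eventually dominates $\Delta_i$. It exceeds $x$ exactly when no certified packet was both generated and delivered in the last $x$ time units. By stationarity, its mean is $\E[\Phi]$, where $\Phi$ is the delivery time of the first certified packet generated after time $0$. By the ergodic theorem, the time-average AoI of source $i$ is at most $\E[\Phi]$.

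On the source's clock, the first attempt after time $0$ begins after a mean delay of $\E[X^2]/(2\E[X])\le(\ell_i+8A_i)^2/(2\ell_i)=(\frac12+o(1))\ell_i$. Let $\Theta$ be the sum of this delay, the lengths of the first $K-1$ attempts, and $U+T+C$ for attempt $K$. The certified packet has been delivered by the time the clock has advanced by $\Theta$. Wald's identity gives
\[
\E[\Theta]\le\big(\E[K]-\tfrac12+\varepsilon+o(1)\big)\ell_i+8A_i\,\E[K].
\]
For a long source, $\Phi\le\Theta$, and~\eqref{eq:EK} gives $\E[\Theta]=O(\ell_iQ_i/h)=o(\sigma A_i)$.

For a short source, \eqref{eq:EK} gives $\E[\Theta]\le(1+2\varepsilon+o(1))\sigma A_i$, and we must add the pauses. Let $\mathcal E$ be the event that a pause meets $[0,Rh^2]$, so that $\Pr(\mathcal E)=O(h^{-2})$. If $\Theta<Rh^2$, the number of pauses met is at most $\mathbf 1_{\mathcal E}$. Otherwise it is at most $1+\Theta/(Rh^4)\le2\Theta/(Rh^2)$. Each pause lasts $4R$, so
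\[
\E[\Phi]\le(1+8h^{-2})\,\E[\Theta]+O(R/h^2)\le(1+2\varepsilon+o(1))\,\sigma A_i ,
\]
where we used $\sigma A_i\ge R/(2h)$. This completes the proof.

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{costa} M.~Costa, M.~Codreanu, and A.~Ephremides, ``Age of information with packet management,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{zg1} J.~Zhu and J.~Gong, ``Optimizing peak age of information in MEC systems: Computing preemption and non-preemption,'' arXiv:2404.02700, 2024.
\bibitem{bedewy} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{gamma} E.~Najm and R.~Nasser, ``Age of information: The gamma awakening,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{yates} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
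\bibitem{najm} E.~Najm and E.~Telatar, ``Status updates in a multi-stream M/G/1/1 preemptive queue,'' arXiv:1801.04068, 2018.
\bibitem{talak} R.~Talak and E.~Modiano, ``Age-delay tradeoffs in queueing systems,'' arXiv:1911.05601, 2019.
\bibitem{moltafet} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``Moment generating function of age of information in multi-source M/G/1/1 queueing systems,'' arXiv:2201.10991, 2022.
\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{li} A.~Li, Y.~\.Ince, and E.~Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.
\bibitem{saurav} K.~Saurav and R.~Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{zg2} J.~Zhu and J.~Gong, ``Multi-source peak age of information optimization in mobile edge computing systems,'' arXiv:2508.14328, 2025.
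\bibitem{massey} J.~L. Massey and P.~Mathys, ``The collision channel without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{dubhashi} D.~Dubhashi and D.~Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures \& Algorithms}, vol.~13, 1998.
\end{thebibliography}
\end{document}
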